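# THE MINIMUM COST FLOW PROBLEM: DUAL STEEPEST ASCENT ON ROUNDED COSTS IN A NEARLY LINEAR NUMBER OF ITERATIONS

Claude

*Autonomous unpublished manuscript*

Hassin's dual algorithm repeatedly raises the potentials of a best improving set. With $n$ nodes and integral flow bounds it takes at most $nI_1$ iterations, where the initial slope $I_1$ may be exponentially large. We apply the same iteration to a sequence of rounded cost vectors and solve any problem with $m$ arcs and real data in $O(m\log^2 n\log\log n)$ iterations. Each iteration requires a minimum cut, in place of Hassin's tree search, and nearly linear amortized additional work. The best earlier data-independent bound known to us for such algorithms is $O(mn\log n)$.

The result extends to submodular flows with finite bounds and a real-valued submodular function. There it lowers the strongly polynomial running time from $O(n^6h\log n)$ to $mn^3h\log^{O(1)}n$, where $h$ is the time to compute an exchange capacity. For ordinary flows the gain is in iterations, not in the best known running time.

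*Key words:* Minimum Cost Network Flow, Steepest Ascent, Submodular Flow, Strongly Polynomial Algorithm, Low-Stretch Tree.

Consider a connected network $(N,A)$ without loops, where $A\subseteq N\times N$, $|N|=n$ and $|A|=m$. The circulation problem is

$$\text{(P)}\qquad \text{Minimize } \sum_{(i,j)\in A}c_{ij}x_{ij}\quad\text{over circulations } x \text{ with } d_{ij}\le x_{ij}\le k_{ij}.$$

For potentials $U\in\mathbb R^N$, put $V_{ij}=c_{ij}-U_i+U_j$. The dual problem is

$$\text{(D)}\qquad \text{Maximize } D(U)=\sum_{(i,j)\in A}\{d_{ij}V_{ij}^+ + k_{ij}V_{ij}^-\},$$

where $v^+=\max\{0,v\}$ and $v^-=\min\{0,v\}$. All data are finite real numbers. Infinite upper bounds are treated in Section 5.

Let $I(M)$ be the rate at which $D$ grows when the potentials of $M\subseteq N$ are raised together. Hassin [13] raises a set that maximizes $I(M)$ until a further reduced cost reaches zero. He proves that the successive slopes $I_1,I_2,\dots$ do not increase, and that $nI_1$ iterations suffice when the bounds are integers. He also notes that Zadeh's networks [24] force exponentially many iterations. The method was extended to submodular flows in [4] and to polyhedral L-concave functions in [9].

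We keep this iteration and change the costs to which it is applied. The algorithm works in phases, as in cost scaling, where a phase may take about $n$ iterations. We show that the costs can be rounded so that the length of a phase is governed by the number of arcs whose flows are settled soon afterwards. Each arc is settled once, so the total is $O(m\log^2n\log\log n)$. The algorithm is deterministic and keeps only dual variables between searches, and its slope is monotone within each phase. The main result is Theorem 5.

## 1. Notation and terminology

For a vector $z$, let $\operatorname{sp}(z)=\max_i z_i-\min_i z_i$ be its *spread*, and let $|z|_1=\sum_i|z_i|$. The characteristic vector of $M$ is $\chi_M$. The symbols $\vee$ and $\wedge$ denote coordinatewise maximum and minimum. A scalar also stands for a constant vector.

Let $f$ be a real-valued submodular function on the subsets of $B$, with $f(\emptyset)=0$. A *base* of $f$ is a vector $y$ with $y(B)=f(B)$ and $y(S)\le f(S)$ for all $S\subseteq B$. The *Lovász extension* $\hat f(w)$ is the maximum of $w\cdot y$ over all bases. We use two standard facts [16].

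(a) Every ordering $i_1,i_2,\dots$ of $B$ gives a base, defined by $y_{i_r}=f(\{i_1,\dots,i_r\})-f(\{i_1,\dots,i_{r-1}\})$. This base attains $\hat f(w)$ whenever $w_{i_1}\ge w_{i_2}\ge\cdots$.

(b) The function $\hat f$ is convex, $\hat f(w+\lambda)=\hat f(w)+\lambda f(B)$ for scalars $\lambda$, and $\hat f(w\vee w')+\hat f(w\wedge w')\le\hat f(w)+\hat f(w')$.

A *system* is a finite family of *blocks* $B\subseteq N$ that cover $N$, with repetitions allowed. Each block has a submodular function $f_B$, and $\sum_B f_B(B)=0$. The *incidence graph* $H$ has the nodes and the blocks as its vertices, and an edge $e=(B,i)$ for each $i\in B$.

Each edge carries a real *label* $a_e$. Given $U$, the *height* of $e=(B,i)$ is $w_e=U_i-a_e$. With $w_B$ the vector of heights in $B$, define

$$D(U)=-\sum_B\hat f_B(w_B). \tag{1}$$

This function is concave, and adding a constant to $U$ does not change it.

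Problem (D) has this form. Arc $(i,j)$ gives the block $\{i,j\}$, with $f(\{i\})=k_{ij}$, $f(\{j\})=-d_{ij}$ and $f(\{i,j\})=0$. Its labels are $c_{ij}$ at $i$ and $0$ at $j$.

In the *submodular flow problem*, the vector of net inflows must be a base of a given submodular function $f$ on $N$ with $f(\emptyset)=f(N)=0$. The dual objective is that of (D) minus $\hat f(U)$. We therefore add one block $N$, with zero labels.

To *split* a block $B$ into an upper part $X$ and a lower part $Y$, replace it by the blocks $X$ and $Y$ with

$$f_X(S)=f_B(S),\qquad f_Y(S)=f_B(X\cup S)-f_B(X).$$

The edges keep their identities and labels. Applying (a) to orderings that list $X$ first gives

$$\hat f_X(w_X)+\hat f_Y(w_Y)\le\hat f_B(w_B),\quad\text{with equality if } \min w_X\ge\max w_Y. \tag{2}$$

The *value* of a simple cycle of $H$ is the absolute value of the alternating sum of its labels. The potentials cancel around a cycle, so heights may be used in place of labels.

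A *spanning forest* $F$ of $H$ contains a spanning tree of each component. There are numbers $\pi_i$ and $\pi_B$ for which the *residuals*

$$r_e=a_e-\pi_i+\pi_B,\qquad e=(B,i), \tag{3}$$

vanish on $F$. For $e\notin F$, the fundamental cycle $C_e$ has value $|r_e|$.

## 2. Steepest ascent

Let $I(M)$ be the derivative of (1) at $U$ in the direction $\chi_M$. If $\emptyset=X_0\subset X_1\subset\cdots$ are the upper level sets of $w_B$, then by (a) the block $B$ contributes

$$\sum_r\{f_B(X_{r-1}\cup(M\cap X_r))-f_B(X_{r-1})\} \tag{4}$$

to $-I(M)$. Thus $-I$ is submodular.

A *search* finds a set $M$ that maximizes $I$. Hassin takes the smallest such set, but any maximizer will do here. If $I(M)>0$, then $M$ is a *best improving set*, and an *iteration* raises its potentials by

$$T(M)=\min\{w_{(B,j)}-w_{(B,i)}:\ i\in B\cap M,\ j\in B\setminus M,\ w_{(B,j)}>w_{(B,i)}\}. \tag{5}$$

By (a), $D$ is linear along this step. For problem (D) this is Hassin's iteration.

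We shall need two inequalities. Let $g(z)=\hat f(w+z)-\hat f(w)$. Fact (b), applied to $w+z$ and $w+\beta$, gives

$$g(z)\ge g((z-\beta)^+)+g(z\wedge\beta). \tag{6}$$

For $\alpha\le\beta$, write $[z]=(z\wedge\beta)\vee\alpha$. Applying (6) to $z\wedge\beta$ at the level $\alpha$, and using the translation rule in (b), we get

$$g(z)\ge g((z-\beta)^+)+g([z])+g((z-\alpha)^-). \tag{7}$$

By summation, both inequalities also hold for $g(z)=D(U)-D(U+z)$.

Suppose $0\le z\le\eta$. Let $0=\theta_0<\theta_1<\cdots$ list zero and the values of $z$, and put $S_r=\{i:z_i\ge\theta_r\}$. Repeated use of (6), followed by concavity, gives

$$D(U+z)-D(U)\le\sum_r(\theta_r-\theta_{r-1})I(S_r)\le\eta\max_M I(M). \tag{8}$$

In particular, $U$ is optimal if no set has $I(M)>0$.

The next theorem is known [9, 13, 15, 17]. We prove it in the form that we need.

**Theorem 1.** *Suppose that the iterations start at $U^0$, and that $D$ has a maximizer $U^*$ with $\operatorname{sp}(U^*-U^0)\le\mu$. Then the step lengths sum to at most $\mu$, and the slopes do not increase.*

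**Proof.** Let $U(\lambda)$ be the point reached after total step length $\lambda$, possibly in the middle of a step. We claim that $U(\lambda)$ maximizes $D$ on the box $Q_\lambda=\{Y:U^0\le Y\le U^0+\lambda\}$.

Assume this for the point $U=U(\lambda)$ at which a step begins, and let $0\le\eta\le T(M)$. Take $Y\in Q_{\lambda+\eta}$, and apply (7) to $z=Y-U$ with $\alpha=0$ and $\beta=\eta$. The points

$$U+(z-\eta)^+=U\vee(Y-\eta),\qquad U+z^-=U\wedge Y$$

lie in $Q_\lambda$, so neither is better than $U$. Hence, using (8),

$$D(Y)\le D(U+[z])\le D(U)+\eta I(M)=D(U(\lambda+\eta)).$$

This proves the claim.

The box $Q_\mu$ contains a translate of $U^*$, and $D(U(\lambda))$ is strictly increasing. Therefore $\lambda$ never exceeds $\mu$. The maximum of $D$ on $Q_\lambda$ is concave in $\lambda$, so the slopes do not increase. ∎

We also need a sensitivity bound of the kind studied in [6]. It matters here that the bound has no factor depending on $n$.

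**Theorem 2.** *Let $U$ be optimal for the labels $a$. For any labels $a'$ on the same system, there is an optimal $U'$ with $\operatorname{sp}(U'-U)\le|a'-a|_1$.*

**Proof.** By the triangle inequality it suffices to change one label, that of $(B,i)$, by an amount $\gamma$. Let $D'$ be the new objective. Given $z\in\mathbb R^N$, let $\alpha\le\beta$ be the two numbers $z_i$ and $z_i-\gamma$.

On passing from $(U,a)$ to $(U+z,a')$, the heights change by $z'=z-\gamma\chi_{\{i\}}$ in block $B$, and by $z$ in every other block. Both $z_i$ and $z'_i$ lie between $\alpha$ and $\beta$, so

$$(z'-\beta)^+=(z-\beta)^+,\qquad (z'-\alpha)^-=(z-\alpha)^-,\qquad [z']=[z]-\gamma\chi_{\{i\}}.$$

Apply (7) to $z'$ in block $B$ and to $z$ in the other blocks. Summing gives

$$D'(U+z)\le D'(U+[z])+\{D(U+(z-\beta)^+)-D(U)\}+\{D(U+(z-\alpha)^-)-D(U)\}.$$

The terms in braces are nonpositive, and $\operatorname{sp}([z])\le|\gamma|$. Thus the supremum of $D'$ equals its maximum on the compact box $\{Y:U\le Y\le U+|\gamma|\}$. ∎

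## 3. Some earlier algorithms

### 3.1. Cost scaling and cut canceling

For integral costs bounded by $C$, Röck [20] and Bland and Jensen [2] solve (P) with $O(n\log C)$ maximum flows. Tardos's method of fixing arcs [22] reduces real costs to $O(m)$ problems with polynomially bounded costs. Together these give $O(mn\log n)$ searches. Other strongly polynomial methods that raise one set at a time appear in [7, 21]. We know of no smaller data-independent bound for methods of this kind on capacitated networks.

For submodular flows, the analogous combination with the tree projection of Fujishige, Röck and Zimmermann [10] takes $O(n^3\log n)$ searches. The best strongly polynomial running time known to us in terms of exchange capacities is $O(n^6h\log n)$ [8, 14].

### 3.2. Algorithms of other kinds

Orlin [18] solves (P) with $O(m\log n)$ shortest path computations, each of which may amount to raising $n-1$ nested sets. For polynomially bounded integral data, (P) can be solved in almost linear time [3], and by a recent preprint in nearly linear expected time [23]. We do not improve these running times.

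### 3.3. Ideas used below

Our splitting step is Tardos's fixing step, and normalizing costs along a tree is used in [10]. Charging scaling steps to simplifications that soon follow is the idea of Orlin's analysis [18].

The new point is the choice of the tree. A single nonzero label in a badly chosen tree can make almost every residual large, which defeats the charging argument. We avoid this by combining low-stretch trees [1] with Clarkson's doubling technique [5]. Related uses of tree embeddings are due to Gupta and Talwar [12], for fitting labels to constraints, and to Räcke [19], for controlling congestion.

## 4. A rounding algorithm

Assume that every block of the input system has at least two nodes. For these original blocks put

$$p=\sum_B|B|,\qquad W=\sum_B|B|\log_2|B|\ \ge\ p.$$

The graph $H$ has $p$ edges, before and after any splitting.

We use the following theorem of Abraham and Neiman [1]. For a graph with $q$ edges and polynomially bounded positive integral lengths, one can find deterministically, in time $q\log^{O(1)}q$, a spanning forest of total stretch $O(q\log q\log\log q)$. The stretch of an edge is the forest distance between its ends divided by its length. Parallel edges are allowed, since they can be subdivided.

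Given lengths $\ell_e$ on $H$ with sum $\Lambda$, replace each edge by $\lceil p\ell_e/\Lambda\rceil$ copies. There are at most $2p$ copies in all. The theorem then yields a spanning forest $F$ with

$$\sum_{e\notin F}\ell(C_e)\le\sigma\Lambda,\qquad\text{where }\sigma=O(\log p\log\log p). \tag{9}$$

Fix $\tau>0$, and call a cycle *heavy* if its value exceeds $\tau$.

**Theorem 3.** *Suppose that some set $Z$ of $k$ edges meets every heavy cycle. Without knowing $Z$ or $k$, one can find a spanning forest with at most $8\sigma k$ heavy fundamental cycles, using $(k+1)p\log^{O(1)}p$ operations.*

**Proof.** Put $\nu=\lceil\log_2p\rceil$. For $\kappa=1,2,4,\dots$, reset all lengths to 1 and repeat the following $2\kappa\nu$ times. Compute a forest satisfying (9). If it has at most $4\sigma\kappa$ heavy fundamental cycles, return it. Otherwise double the lengths on a shortest one of these cycles.

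If $k=0$, the first forest has no heavy cycles and is returned. Let $k\ge1$. By (9), a doubled cycle has length less than $\Lambda/(4\kappa)$. Hence, throughout a round,

$$\Lambda\le p\left(1+\frac1{4\kappa}\right)^{2\kappa\nu}\le 2^\nu\exp(\nu/2)<4^\nu.$$

In particular, the lengths stay polynomially bounded.

Each doubled cycle contains an edge of $Z$. If a round with $\kappa\ge k$ ended without returning, some edge of $Z$ would have been doubled at least $2\nu$ times. Its length would be at least $4^\nu$, which is impossible. So the procedure returns with $\kappa<2k$, after computing $O(k\nu)$ forests.

For each forest, the heavy fundamental cycles are identified from (3). Their lengths are found from depths and lowest common ancestors in $O(p\log p)$ operations. ∎

The algorithm keeps potentials $U$ and a system obtained by splitting. Phase $t$ uses a scale $\Delta_t$ and rounded labels $a^t$. The true labels are $a$, and $\rho_t=|a^t-a|_1$.

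*Step 0:* Set $U=0$, $a^0=0$, $\Delta_0=\infty$ and $t=1$. Make one search with the labels $a^0$. If it finds an improving set, stop: $D$ is unbounded.

*Step 1:* If $\rho_{t-1}=0$, stop and return $U$. Otherwise begin phase $t$, with $\Delta_t=\min\{\Delta_{t-1}/2,\ \rho_{t-1}\}$.

*Step 2:* In each block, sort the true heights $U_i-a_e$. Split the block wherever two consecutive heights differ by more than $6p\Delta_t$, with the larger heights in the upper part. Call the resulting incidence graph $H_t$.

*Step 3:* Apply Theorem 3 to $H_t$, with the true labels and $\tau=\Delta_t/p$. Let $b_t$ be the number of heavy fundamental cycles of the forest found. Compute $\pi$ and $r$ from (3), with $\pi_i=U_i$ at one node of each component.

*Step 4:* For each $e=(B,i)$, let $a^t_e$ be a point of $\pi_i-\pi_B+\Delta_t\mathbb Z$ nearest to $a_e$. Move each $U_i$ to a nearest point of $\pi_i+\Delta_t\mathbb Z$.

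*Step 5:* With the labels $a^t$, perform iterations until no improving set remains. Set $t\leftarrow t+1$ and go to Step 1.

Put $L=\lceil\log_2(6p^3)\rceil+2$ and $b_0=0$.

**Theorem 4.** *The algorithm either reports correctly that $D$ is unbounded, or returns a maximizer of $D$ after at most $Lp$ phases. Phase $t$ has at most $b_{t-1}+b_t/2+4$ iterations, and their slopes do not increase.*

**Proof.** With zero labels, the objective is positively homogeneous and differs from $D$ by a bounded amount. So Step 0 is correct, and if it does not stop, then $U=0$ is optimal for $a^0$.

*Rounding errors.* Step 4 gives $|a^t_e-a_e|\le\min\{\Delta_t/2,|r_e|\}$. All but $b_t$ edges have $|r_e|\le\Delta_t/p$. Therefore

$$\rho_t\le\min\{p/2,\ b_t/2+1\}\,\Delta_t. \tag{10}$$

Since $\Delta_t$ equals either $\rho_{t-1}$ or $\Delta_{t-1}/2$, it follows that

$$\rho_{t-1}\le\min\{p,\ b_{t-1}+2\}\,\Delta_t. \tag{11}$$

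*One phase.* Suppose that $U$ is optimal for $a^{t-1}$ when phase $t$ begins. By (11), every gap used in Step 2 remains positive under the labels $a^{t-1}$. By (2), splitting leaves the objective for these labels unchanged near $U$. By concavity, $U$ is still optimal after the splitting.

Step 4 moves $U$ by a vector of spread at most $\Delta_t$. By Theorem 2, Step 5 therefore starts within spread

$$\mu_t=\rho_{t-1}+\rho_t+\Delta_t$$

of a point that is optimal for $a^t$.

After Step 4, all rounded heights in a block $B$ lie in $\pi_B+\Delta_t\mathbb Z$. So the step (5) is a positive multiple of $\Delta_t$, and taking it preserves this property. By Theorem 1, the slopes do not increase and there are at most $\mu_t/\Delta_t$ iterations. By (10) and (11), this is at most $b_{t-1}+b_t/2+4$. The phase ends at a point that is optimal for $a^t$, which completes the induction.

The total change of $U$ in phase $t$ has spread at most

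$$\Delta_t+\mu_t\le(3p/2+2)\Delta_t\le3p\Delta_t. \tag{12}$$

*Number of phases.* Just after Step 2 of phase $t$, the true heights in a block $B$ differ by at most $6p|B|\Delta_t$. A simple cycle passes through each block at most once. Hence

$$\text{every cycle of } H_t \text{ has value at most } 6p^2\Delta_t. \tag{13}$$

If phase $t+L$ takes place, then $\Delta_{t+L}\le2^{1-L}\Delta_{t+1}$, so

$$\text{every cycle of } H_{t+L} \text{ has value less than } \Delta_{t+1}/p. \tag{14}$$

On the other hand, in phase $t$ some edge has

$$|r_e|\ge|a^t_e-a_e|\ge\rho_t/p\ge\Delta_{t+1}/p.$$

Its fundamental cycle is a cycle of $H_t$ with at least this value. So $H_{t+L}$ has more blocks than $H_t$. There are never more than $p$ blocks, and therefore at most $Lp$ phases.

*Optimality.* The returned point $U$ is optimal for the final system with the true labels. Call that objective $D^*$. By (12), all changes of the potentials after Step 2 of phase $t$ have total spread at most

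$$3p\sum_{s\ge t}\Delta_s\le6p\Delta_t.$$

Thus, for every split ever made, the upper part still lies above the lower part at $U$. By (2), $D(U)=D^*(U)$, while $D\le D^*$ everywhere. Hence $U$ maximizes $D$. ∎

**Theorem 5.** *For arbitrary real labels and real-valued submodular functions, the algorithm makes*

$$O(W\log^2p\,\log\log p)$$

*searches. Apart from the searches it uses $Wp\log^{O(1)}p$ operations, none of which reads the values of the functions $f_B$.*

**Proof.** We exhibit small sets $Z_t$ that meet all heavy cycles of $H_t$. They are used only in the analysis.

Suppose that phase $t+L$ takes place. Each block of $H_t$ is a union of blocks of $H_{t+L}$; choose a largest of these. Let $Z_t$ consist of the edges that lie in none of the chosen blocks.

A cycle of $H_t$ that avoids $Z_t$ enters and leaves each block through its chosen part. It is therefore also a cycle of $H_{t+L}$. By (14), its value is less than $\Delta_t/p$, so it is not heavy. For the last $L$ phases, let $Z_t$ consist of all $p$ edges.

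Outside these last phases, $e\in Z_t$ means that the block containing $e$ shrinks to at most half its size between phases $t$ and $t+L$. Suppose $e$ comes from the original block $B$. Within each residue class of $t$ modulo $L$, such halving can occur at most $\log_2|B|$ times. Therefore

$$\sum_t|Z_t|\le LW+Lp\le2LW.$$

Theorem 3 now gives $\sum_tb_t\le16\sigma LW$. Each phase makes one search more than it has iterations. By Theorem 4, the number of searches is at most

$$1+\tfrac32\sum_tb_t+5Lp=O(\sigma LW),$$

as claimed.

By Theorem 3, all executions of Step 3 together take

$$\sum_t(|Z_t|+1)\,p\log^{O(1)}p=Wp\log^{O(1)}p$$

operations. Step 2 and each evaluation of (5) need only sorting.

For Step 4, (13) gives $|r_e|\le6p^2\Delta_t$. Summing height differences along a forest path gives $|U_i-\pi_i|\le6p^2\Delta_t$ in the same way. So each rounding is done by binary search in $O(\log p)$ operations, and no floor operation on arbitrary reals is needed. ∎

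If the labels are rational with common denominator $Q$, then all scales, potentials and rounded labels are multiples of $2^{-Lp}/Q$, of magnitude at most $p^{O(1)}|a|_1$. Their encoding lengths are thus polynomial.

**Corollary 1.** *For arbitrary real data, problems (P) and (D) are solved, or (P) is shown to be infeasible, with $O(m\log^2n\log\log n)$ minimum cut computations, one maximum flow computation, and $m^2\log^{O(1)}n$ other operations.*

**Proof.** Here $W=p=2m$. Give an arc the bounds $(d,d)$, $(d,k)$ or $(k,k)$ according as its rounded reduced cost is positive, zero or negative. An arc that has been split keeps the sign it had at that time.

Then $I(M)$ is the sum of the lower bounds entering $M$ minus the sum of the upper bounds leaving $M$. Maximizing it is a minimum cut problem. Given an optimal $U$, any circulation within the bounds determined by the true reduced costs is optimal, and one maximum flow finds such a circulation. ∎

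The *exchange capacity* of a base $y$ for the pair $(i,j)$ is the largest $\lambda$ for which $y+\lambda(\chi_{\{i\}}-\chi_{\{j\}})$ is a base. Let $h$ bound the time to compute an exchange capacity or a value of $f$. The algorithm of Fujishige and Zhang [11] solves the feasibility problem for submodular flows in time $O(n^3h)$, returning a feasible flow or a most violated set (see also [14]).

**Corollary 2.** *The minimum cost submodular flow problem, with finite real costs and bounds and a real-valued submodular $f$, is solved with*

$$O\big((m+n\log n)\log^2n\,\log\log n\big)$$

*searches. The running time is $O\big((m+n\log n)\,n^3h\log^2n\,\log\log n\big)$.*

**Proof.** Here $p=2m+n$ and $W=2m+n\log_2n$. The terms (4) coming from the parts of the block $N$ add up to a submodular function. Its bases are those bases $y$ of $f$ that satisfy $y(X)=f(X)$ for every set $X$ in a certain chain.

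One such base is given by (a). Exchange capacities on this face equal those of $f$ for two nodes in the same layer of the chain, and are zero otherwise. A search asks for a most violated set for this face, with the arc bounds of Corollary 1, so it takes time $O(n^3h)$.

One more feasibility problem recovers an optimal flow from $U$ by complementary slackness. Since $m\le n^2$, the other operations are within the stated bound. ∎

Up to logarithmic factors, this improves on $O(n^6h\log n)$ by a factor of $n$ for dense networks and $n^2$ for sparse ones.

## 5. An example and some remarks

On unrounded costs, no rule for choosing the sets can guarantee fewer than $m$ iterations, even a rule that knows the optimum.

**Theorem 6.** *On every acyclic network there are costs and bounds for which any sequence of steps of length (5) from $U=0$ to an optimum of (D) has at least $m$ steps.*

**Proof.** Take $d=0$ and $k=1$, and choose negative costs that are linearly independent over the rationals. Then $D=\sum V_{ij}^-$. Since the network is acyclic, the maximum is zero, and it is attained exactly when all $V_{ij}\ge0$.

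A step stops as soon as a nonzero reduced cost reaches zero. So every arc must have zero reduced cost at the end of some step. Call an arc *new* until this has happened.

By induction, every potential is an integral combination of the costs of arcs that are no longer new. If two new arcs reached zero in the same step, their reduced costs would have been equal just before it. This contradicts linear independence. Hence each step disposes of at most one new arc. ∎

Our algorithm rounds the costs, so Theorem 6 does not apply to it. The theorem serves as a benchmark: on every network, the count of Corollary 1 is within a polylogarithmic factor of $m$.

Infinite upper bounds are easily handled when (P) has an optimal solution. Replace them by a number $K$ larger than the sum of the absolute values of all finite bounds. An optimal vertex $x$ of (P) has all its flows below $K$, and it stays optimal. Every optimal $U$ for the modified problem is complementary to $x$, and is therefore optimal for the original dual.

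Two features of Hassin's algorithm are weakened. First, rounding creates cycles of zero cost, so a search is a general minimum cut rather than a search on a forest. Second, the objective and the slope are monotone only within a phase, and only for that phase's costs. Also, when the bounds are integral and $I_1$ is small, his bound $nI_1$ may be the smaller one; alternating the two algorithms attains the better bound up to a factor of two.

We do not know whether $n\log^{O(1)}n$ searches, with comparable additional work, suffice for dense networks.
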